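# Instance-Averaging Can Need Far More Storage than Instance-Saving, Even on Random Samples

Claude

*Autonomous unpublished manuscript*

Problem Area: Concept Learning
General Approach: Instance-Based Algorithms
Evaluation Criteria: Theoretical

## Abstract

Kibler and Aha (1988) found experimentally that instance-saving and instance-averaging algorithms keep similar numbers of points. We show that no such relation holds in general, even for convex concepts and independent, noise-free samples. There are two separated convex concepts in the plane on which the instance-saving growth algorithm never stores more than three points. Yet for every large $n$, some distribution on them makes Bradshaw's averaging algorithm store $n^c$ points after $n$ draws, with high probability. Here $c$ is a small positive constant. For a half-plane concept with no margin, a single distribution yields polynomial storage against $O(\log\log n)$ for all large $n$, with probability as close to one as desired. Finally, in unrestricted dimension we determine how far apart two classes must be to guarantee that averaging stores only two points. The threshold is $\sqrt{3/2}$ times their diameter. Below it, random samples can force storage exponential in the dimension.

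## 1 Introduction

An instance-based learner describes a concept by stored points and classifies by the nearest one. Kibler and Aha (1988) compared two ways of keeping the stored set small. The *growth* algorithm saves only misclassified instances. The *disjunctive spanning* (DS) algorithm of Bradshaw (1987) also averages each correctly classified instance into its nearest stored point. In their experiments the two needed about the same storage, but they could analyze only the first. Their bad examples for averaging use either a non-convex concept or a sorted training set. One might therefore hope that averaging is about as economical as saving when concepts are convex and instances arrive at random. This paper shows that it is not.

Later theory has mostly concerned saving. Growth is the one-pass form of Hart's (1968) condensed nearest neighbor rule, also called IB2 (Aha, Kibler, & Albert, 1991). Christiansen (2013) bounds the storage of Hart's rule in terms of a margin, independently of the sample size. Dasgupta and So (2024) prove online consistency of the full nearest neighbor rule well beyond independent sampling. These arguments need stored points to stay where they are.

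The update in DS is that of sequential $k$-means (MacQueen, 1967), and the proliferation of moving prototypes is an old concern in clustering (Moore, 1989). The closest rigorous results we know are those of Ackerman and Dasgupta (2014). They show that sequential $k$-means can miss well-separated clusters. They also show that, with extra centers and a separation condition on convex hulls, it succeeds in random order although it can fail in adversarial order. Their number of centers is fixed in advance. We know of no earlier lower bound separating the storage of DS from that of growth on random samples.

Section 2 defines the algorithms. Section 3 gives the planar lower bounds, which are the main results. Section 4 treats high dimensions.

## 2 Two Instance-Based Learning Algorithms

Both algorithms maintain a *concept set* of labelled *prototypes* and classify by Euclidean nearest neighbor. Ties may be broken arbitrarily. Both store the first instance and every misclassified instance, so their storage is also their mistake count.

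The growth algorithm ignores correctly classified instances. DS gives each new prototype weight 1. When a prototype $p$ of weight $w$ classifies $x$ correctly, DS replaces it by $(wp+x)/(w+1)$, with weight $w+1$. We then say that $p$ *absorbs* $x$.

## 3 Storage of Instance-Averaging in the Plane

Label a point positive if its first coordinate is positive. Let $P=[0.4,1.41]\times[1.99,2.01]$ and $q=(-0.1,2)$.

**Theorem 1.** *There is a constant $c>0$ for which the following hold.*

*(a) On every sequence from $P\cup\{q\}$, the growth algorithm stores at most three instances.*

*(b) For every sufficiently large $n$ there is a finitely supported distribution on $P\cup\{q\}$ such that, with probability at least $1-n^{-c}$, DS stores at least $n^c$ prototypes after $n$ independent draws.*

The idea is to make one rare positive point, the *source*, be misclassified again and again. Each time it is stored, more frequent points pull the new prototype away along a branching system of tracks, until it comes to rest at a site of its own. There are at least $2^H$ resting sites, but each is only $O(H)$ steps from the source, and a step costs only a constant factor in probability. Weighted planar gadgets at geometric scales were used by Vattani (2011) to slow down batch $k$-means. The gadgets here are different, and they must tolerate random arrivals.

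### Tracks

Identify the plane with $\mathbb C$ and fix the constants

$$\lambda=\tfrac23,\quad N=2000,\quad \varepsilon=\lambda^N,\quad \theta=\lambda^{23}\approx 8.9\cdot10^{-5},\quad \tau=\sqrt2\,\lambda^{40}\approx1.3\cdot10^{-7},$$

$$\kappa=1/(2-\theta),\quad \delta=10^{-12},\quad \eta=30\delta,\quad K=10^{22}.$$

A *track* $T$ of *order* $h\ge0$ has its own coordinate $\zeta$. In that coordinate its *end* is $0$, its *guard* is $-\tau$, and its *stations* are $y_k=\lambda^k$ for $0\le k\le\max(22,hN)$.

For $j=1,\dots,h$, the station $y_{jN}=\varepsilon^j$ is the *junction* of a *side track* $T_j$ of order $h-j$. The point with coordinate $\zeta$ on $T_j$ has coordinate

$$\varepsilon^j(1+i-i\kappa\zeta)$$

on $T$. Thus $T_j$ is perpendicular to $T$, and its junction has coordinate $2-\theta$ on $T_j$. The *family* of $T$ consists of its guard, its stations, and the families of its side tracks.

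Start with a *root* track of large order $H$. This gives $2^H$ tracks in all. Guards and stations are called *sites*. Let $s(y)$ be the distance from a site $y$ to the end of its own track. In root units, its minimum satisfies $s_{\min}\ge\tau(\varepsilon/2)^H$.

Let $L$ be the least positive integer such that $R=\lambda^{-L}$ satisfies $\sqrt R\ge2^{H+1}/(\delta s_{\min})$. Then $L=O(H)$. Extend the root by stations $y_k=\lambda^k$ for $-L\le k<0$. The station $y_{-L}=R$ is the source. All sites are positive, and there is one negative point, at $3R/2$. The similarity $\zeta\mapsto1.4+2i-\zeta/R$ maps the sites into $P$ and the negative point to $q$. We may therefore work in track coordinates, and we call the negative point $q$.

The *predecessor* of a station is the previous station on its track. For the first station of a side track, it is the junction. Iterated predecessors are *ancestors*.

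The *territory* of $T$ is the disc $D_T=\{|\zeta-1|\le1+2\tau\}$. It contains the disc $|\zeta|\le2\tau$ and, for $k\ge0$, the disc of radius $y_k$ about $y_k$.

**Lemma 1.** *In the coordinate of any track $T$:*

*(a) $D_{T_j}$ lies in $\{0.6\varepsilon^j<|\zeta|<2\varepsilon^j,\ \operatorname{Re}\zeta>0\}$. Its points with $|\operatorname{Im}\zeta|\le2\cdot10^{-6}\varepsilon^j$ satisfy $|\operatorname{Re}\zeta-\varepsilon^j|<0.01\varepsilon^j$.*

*(b) If $T$ is not the root, the sites in $D_T$ are exactly its family and its junction.*

*(c) Every site other than $y_k$ and $y_{k+1}$ is at least $0.4y_k$ from $y_k$. Any distinct sites $y,z$ satisfy $|z-y|\ge s(y)/3$.*

**Proof:** The disc $D_{T_j}/\varepsilon^j$ has center $1+i(1-\kappa)$ and radius $\kappa(1+2\tau)$. Also $\kappa^2(1+2\tau)^2-(1-\kappa-2\cdot10^{-6})^2<10^{-4}$. This gives (a).

By (a), the side territories of $T$ are disjoint and lie in $|\zeta|<2\varepsilon$, inside $D_T$. So every non-root family lies in its territory. Moreover, $D_{T_j}$ misses the guard of $T$, the junction of $T$, and all stations of $T$ except $y_{jN}$. Now (b) follows by induction from the root.

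For (c), sites in side families have arguments between $26^\circ$ and $46^\circ$, so they are at least $y_k\sin26^\circ>0.4y_k$ from $y_k$. They are also at least $\tau$ from the guard. Distances along $T$ and to its junction are explicit, and (b) handles all other sites. ∎

### The order in which sites are filled

Define the *list* of $T$ recursively. It begins with the guards of $T_1,\dots,T_h$, in that order. Then run through the even indices $k$, from the last station down to 22. If $y_k$ is the junction of a side track, append that track's list. In either case, then append $y_k$. The root's list has at least $2^H$ entries.

A *state* $S$ consists of the root's guard and an initial segment of the root's list. Its members are *occupied*. A track is *guarded* if its guard is occupied, and *finished* if its whole list is occupied.

Put $r(z)=\operatorname{dist}(z,S)$. The *reach* of a site $z$ is the closed disc about $z$ of radius $(1+\eta)r(z)$ if $z\notin S$, and of radius $\eta s(z)$ if $z\in S$. It will contain every position from which a prototype can absorb $z$.

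Each site $y$ has a set $\Lambda(y)$ of sites that will be made much rarer than $y$.

- If $y$ is a station, $\Lambda(y)$ consists of its ancestors. If the previous station on its own track is a junction, we also include the first station of the side track there.
- If $y$ is the guard of $T$, then $\Lambda(y)$ consists of all stations of all tracks and the other guards in the family of $T$. If $T=U_j$ is a side track, we also include the guards in the families of $U_{j+1},U_{j+2},\dots$

**Lemma 2.** *In every state:*

*(a) Let $T$ be guarded. The reach of $y_k$ has radius at most $(1+\eta)(y_k+\tau)$. The reach of every family member that is not a station of $T$ lies in $|\zeta|\le2\tau$. If $T$ is not the root, all these reaches lie in $D_T$, and all but that of $y_0$ lie in $\operatorname{Re}\zeta\le3/2$. If $T$ is also finished, the reach of $y_0$ lies in $\operatorname{Re}\zeta\le2-1.4\theta$.*

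*(b) If an occupied site $y$ lies in the reach of a site $z\ne y$, then $z\in\Lambda(y)$.*

**Proof:** For (a), bound $r$ by the distance to the guard, and recall that side families lie in $|\zeta|<2\varepsilon$. If $T$ is finished, then $y_{22}=1.5\theta$ is occupied, so $r(y_0)\le1-1.5\theta$.

For (b), Lemma 1(c) shows that $z$ is unoccupied. Let $U$ be the deepest guarded track whose family contains $z$. Then $y$ is in that family too. Otherwise, by (a) and Lemma 1(b), $y$ would be the junction of $U$. But the junction is occupied only after $U$ is finished, and then it is out of reach. There are two cases.

1. The site $z$ belongs to an unguarded side family of $U$. Then the only occupied members of the family of $U$ are its guard and guards of earlier side tracks. For each such $y$ we have $z\in\Lambda(y)$.
2. The site $z=y_k$ is a station of $U$. We are done if $y$ is a guard or has $z$ as an ancestor. Otherwise $y$ is an earlier station of $U$, or a station in a side family with an earlier junction. By the order of the list, all even stations of $U$ beyond that point are occupied. So $k$ is odd and $r(z)\le y_k/3$. Lemma 1(c) now gives $y=y_{k+1}$, which has $z$ as an ancestor, a contradiction. ∎

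The first unoccupied site in the root's list is the *target*. A track is *active* if its list contains the target. Active tracks are guarded and form a chain starting at the root. Each active track $T$ falls under one of three cases, which defines an index $t$.

- **A.** The target is the guard of $T_j$. Put $t=40$ if $j=1$, and $t=(j-1)N$ otherwise.
- **B.** The target is a station of $T$. Call it $y_t$.
- **C.** The target is in the list of $T_j$. Put $t=jN$.

In case A, no station in the family of $T$ is occupied. In cases B and C, all side tracks of $T$ are guarded, and the occupied stations of $T$ are exactly the even ones after $y_t$. In every case, $y_t$ and its ancestors are unoccupied.

**Lemma 3.** *In the coordinate of an active track $T$:*

*(a) Some occupied site has modulus at most $1.42y_t$. In case A, every occupied site has modulus at least $1.41y_t$, and all unguarded side families lie in $|\zeta|<10^{-7}y_t$.*

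*(b) We have $r(y_k)\ge5y_k/9$ for $k\le t$. If $T$ is not the root, then $r(y_0)\ge1-2\theta/3$.*

*(c) In cases B and C, the reaches of the stations of $T$ after $y_t$ lie in $\operatorname{Re}\zeta\le0.9y_t$.*

*(d) Suppose $\zeta\in D_T$ and $|\operatorname{Im}\zeta|\le0.05$. Any site outside the family of $T$ whose reach contains $\zeta$ is an ancestor of $y_0$.*

*(e) Suppose $\operatorname{Re}\zeta\ge2\varepsilon$ or $|\operatorname{Im}\zeta|\le10^{-6}\operatorname{Re}\zeta$. If $\zeta$ is in the reach of a member $z$ of the family of a guarded $T_j$, then $z$ is the first station of $T_j$, that track is unfinished, and $|\operatorname{Re}\zeta-\varepsilon^j|<0.01\varepsilon^j$.*

**Proof:** The junction of $T$ is unoccupied, so occupied sites outside its family lie outside $D_T$.

(a) The guard of $T$ has modulus $\sqrt2\,y_{40}$. The guard of $T_j$ has modulus between $1.41\varepsilon^j$ and $1.42\varepsilon^j$. The claims follow from these values and Lemma 1(a). In cases B and C, use the guard of $T_h$, or that of $T$ if $h=0$.

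(b) Occupied stations of $T$ have index at least $t+2\ge24$. Occupied members of the family of $T_j$ lie within $10^{-4}\varepsilon^j$ of $\varepsilon^j(1+i)$. They are therefore at least $y_k\sin44^\circ$ from $y_k$, and at least $1-2\varepsilon$ from $y_0$. All other occupied sites are at least $y_k$ from $y_k$.

(c) Such a station $y_k$ is occupied or is followed by an occupied station. So its reach has radius at most $(1+\eta)y_k/3$, and $y_k\le2y_t/3$.

(d) We use induction, the root being trivial. Let $T=U_j$. In the coordinate of $U$, the point has modulus below $2\varepsilon$, so induction handles sites outside the family of $U$. Its real part is at least $0.97\varepsilon^j$, which excludes the guard of $U$ and, by (c), the stations of $U$ after the junction. The other side families of $U$ have their reaches in territories disjoint from $D_T$.

(e) By Lemma 2(a), $\zeta\in D_{T_j}$. Hence $|\zeta|<2\varepsilon^j$ and $|\operatorname{Im}\zeta|\le2\cdot10^{-6}\varepsilon^j$, so Lemma 1(a) applies. In the coordinate of $T_j$, the real part of the point is at least $2-\theta-4\cdot10^{-6}>2-1.4\theta$. Lemma 2(a) gives the rest. ∎

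### The motion of a prototype

Put $W=\lceil R^{3/2}\rceil$. Let $n_z(I)$ count the draws of $z$ during a time interval $I$. Call a training sequence *balanced* if, for every site $y$ and every $I$,

$$\sum_{z\in\Lambda(y)}|z-y|\,n_z(I)\ \le\ \delta s(y)\bigl(W+n_y(I)\bigr).\tag{1}$$

**Lemma 4.** *On a balanced sequence, let a prototype start an interval at $p_0$ with weight $w_0\ge W$. Let $Q$ be a convex set containing a site $y$. Suppose the prototype absorbs every draw of $y$ in the interval, and only draws from $Q\cup\Lambda(y)$. If its final weight is $w$, its final position is within $\delta s(y)$ of*

$$\alpha p_0+(1-\alpha)u\qquad\text{for some }u\in Q,\text{ where }\alpha=w_0/w.$$

**Proof:** Replace each absorbed draw from $\Lambda(y)$ by $y$. The resulting average has the stated form. By (1), the replacement changes the weighted sum by at most $\delta s(y)w$. ∎

A prototype becomes *parked* at $y$ when it has weight at least $W$ and is within $2\delta s(y)$ of $y$. It remains parked as long as it absorbs every draw of $y$ and otherwise only draws from $\Lambda(y)$. By Lemma 4, it then stays within $3\delta s(y)$ of $y$. We say DS is *in state* $S$ if its concept set consists of $q$ and one prototype parked at each site of $S$.

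Suppose there is at most one further positive prototype $p$, and a site $z$ other than the source is drawn. It is classified correctly, because it is closer to the prototype at the root's guard than to $q$. By Lemma 1(c), its distance to the prototype parked at $y\ne z$ is within a factor $1\pm9\delta$ of $|z-y|$. This gives two rules, the second by Lemma 2(b).

- The prototype $p$ can absorb $z$ only from within the reach of $z$. It must absorb $z$ if $|p-z|<(1-\eta)r(z)$, in which case we say that $p$ *holds* $z$.
- If $p$ is absent or outside the reach of every occupied site, all parked prototypes remain parked.

**Lemma 5.** *There is an integer $W^*=2^{O(H)}$, with $W^*\ge W$, that has the following property. On a balanced sequence, suppose DS is in a state that has a target, and the source is drawn. Then the source is stored as a new prototype $p$. If the source is not drawn again meanwhile, $p$ parks at the target before its weight exceeds $W^*$, leaving DS in the next state. Until then, $p$ always holds some site other than the source.*

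**Proof:** The source is at distance $R/2$ from $q$ and more than $R-1$ from every parked prototype, so it is stored.

Each claim below about the position of $p$ is proved by induction on draws. While $p$ is in a stated region, we determine what it can absorb, and this keeps it in the region until the phase ends. Every region avoids the reaches of occupied sites, so parked prototypes remain parked.

*Gaining weight.* While $p$ is real and at least 2, Lemma 2(a) shows that it absorbs only root stations in $[0.4p,R]$. An absorption at weight $w$ therefore multiplies $p$ by at least $1-0.6/(w+1)\ge(w/(w+1))^{0.6}$. Up to weight $W$, then, $p$ stays real and

$$2\le RW^{-0.6}\le p\le R.$$

At each moment $p\in(1.02y_k,1.53y_k]$ for some $k$ with $-L<k<0$, and $p$ holds $y_k$ by Lemma 3(b). Once its weight is $W$, one absorption moves it by at most $2R/W\le\delta s_{\min}$.

*Running along an active track.* For $k\le t$, *stage* $k$ lasts until $\operatorname{Re}p\le1.02y_k$. It ends with $\operatorname{Re}p\ge(1.02-\delta)y_k$. On the root we begin, at weight $W$, with the stage $k$ just identified. On any other track we begin with stage 0, from a position satisfying

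$$|p-1|\le1-0.8\theta,\qquad\operatorname{Re}p\ge1.9,\qquad|\operatorname{Im}p|\le0.044.\tag{2}$$

Let $b_k$ be the value of $|\operatorname{Im}p|/y_k$ at the end of stage $k$. We show inductively that, for $k<t$,

$$b_k\le150\delta\ \text{ on the root},\qquad b_k\le0.045(0.993)^k+150\delta\ \text{ on other tracks}.\tag{3}$$

In stage $k$ we apply Lemma 4 with $y=y_k$. For $k<t$ take $Q=[y_k/40,y_k]$. For $k=t$ take $Q=\{\operatorname{Re}\zeta\le y_t,\ |\operatorname{Im}\zeta|\le10^{-7}y_t\}$. Until the stage ends, the lemma confines $p$ as follows.

- In stage 0 of a non-root track, $Q$ lies in the disc in (2). Hence $|p-1|\le1-0.7\theta$, $|\operatorname{Im}p|\le0.045$, and $\operatorname{Re}p>1.02$.
- In any other stage, $1.02y_k<\operatorname{Re}p\le1.54y_k$ and
$$|\operatorname{Im}p|\le(1.5b_{k-1}+10^{-7}+\delta)y_k\le0.07y_k.$$
In the root's first stage, read $b_{k-1}$ as 0. If $k\ge N-1$, (3) improves the last bound to $3\cdot10^{-7}y_k$. If $k\le N-2$, then $\operatorname{Re}p>2\varepsilon$.

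We check the hypotheses of Lemma 4 in these regions. By Lemma 3(b), $p$ holds $y_k$. By Lemma 3(d), it absorbs only ancestors from outside the family. By Lemma 3(e), the only member of a guarded side family that it can absorb is the first station of a side track with junction $y_{k-1}$. That site is unoccupied and lies in $\Lambda(y_k)$. The guard of $T$ is out of reach, and so are the occupied stations of $T$, by Lemma 3(c).

This leaves the unoccupied stations of $T$ and the unguarded side families. If $k=t$, all of these lie in $Q\cup\Lambda(y_t)$. If $k<t$, those outside $Q\cup\Lambda(y_k)$ have modulus below $y_k/40$. By Lemma 3(a), every point in their reaches has modulus at most

$$y_k/40+(1+\eta)(y_k/40+1.42y_t)<y_k,$$

so they are not absorbed. The hypotheses therefore hold.

Each stage ends by the time $\alpha\le0.01$. Bound (3) is immediate for the first stage on a track. A later stage $k<t$ starts with $\operatorname{Re}p\ge(1.53-2\delta)y_k$, so it can end only when

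$$\alpha\le\frac{1.02+\delta-0.025}{1.53-2\delta-0.025}<0.662.$$

Thus $b_k\le0.993\,b_{k-1}+\delta$, which proves (3).

After stage $t$ there are three cases to consider.

*Case A.* Let $g$ be the target, and apply Lemma 4 with $y=g$ and $Q=\{g\}$. Then $p$ stays in $|\zeta|\le1.1y_t$, where it holds $g$ by Lemma 3(a). By Lemma 3(d), it absorbs only ancestors from outside the family. By Lemma 2(a), the guards in the families of $T_1,\dots,T_{j-1}$ have their reaches in $|\zeta|\ge1.4y_t$. So does the guard of $T$. All remaining members of the family are unoccupied and lie in $\{g\}\cup\Lambda(g)$. Since $s(g)=\tau\kappa\varepsilon^j$ and $y_t\le\varepsilon^{j-1}$, the prototype parks by the time $\alpha\le\delta\tau\varepsilon/3$.

*Case B.* Apply Lemma 4 with $y=y_t$ and $Q=\{y_t\}$. Then $\operatorname{Re}p$ stays in $[0.99y_t,1.03y_t]$, and $|\operatorname{Im}p|$ grows by at most $\delta y_t$. So $p$ holds $y_t$. If $y_t$ is a junction, its side track is finished. Lemma 3(c)–(e) thus shows that $p$ absorbs only $y_t$ and its ancestors. It parks by the time $\alpha\le\delta$.

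*Case C.* Use the coordinate of $T_j$, in which $p$ starts within $0.042$ of the junction $2-\theta$. Apply Lemma 4 with $y$ the junction and $Q=[1,2-\theta]$, until $|p-1|\le1-0.8\theta$. The prototype stays within $0.043$ of $Q$. Before it stops, it therefore has $\operatorname{Re}p>1.99$ and is within $0.05$ of the junction, which it holds.

In the coordinate of $T$, it is within $0.03y_t$ of $y_t$. Lemma 3(c), (d) for $T$, together with Lemmas 1(a) and 2(a), shows that it absorbs only the junction, the junction's ancestors, and the first station of $T_j$. When $\alpha\le\delta$ it is within $3\delta$ of $Q$ in the coordinate of $T_j$, so it stops by then. On stopping it satisfies (2), and it runs along the active track $T_j$.

Entering $T_j$ takes $jN+O(1)$ phases and lowers the order by $j$. The whole journey thus has $L+O(H)=O(H)$ phases after weight $W$ is reached. Each multiplies the weight by at most a constant. ∎

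### Sampling

**Proof of Theorem 1:** (a) The point $q$ is stored at most once. A point of $P$ with first coordinate at least $0.7$ is closer to every point of $P$ than to $q$. So it is not stored once a positive instance has been stored. The other points of $P$ are within $0.31$ of one another and at least $0.5$ from $q$, so at most one of them is stored.

(b) It suffices to prove the following statement and take $H=\lfloor A^{-1}\log_2n\rfloor$.

> (∗) There is a positive integer $A$ such that, for every large $H$, some finitely supported distribution $\mathcal D_H$ on $P\cup\{q\}$ has this property. With probability at least $1-2^{-H}$, the first draw is positive and DS stores at least $2^H$ prototypes within $2^{AH}$ draws.

We first assign masses $m(\cdot)$. The source and $q$ have mass 1. The first station of a side track has $K$ times the mass of its predecessor. Every other station has $K^2$ times the mass of its predecessor. The guard of a track of order $h$ has mass $GK^h$, where $G$ is $16R/(\delta s_{\min})$ times the total station mass. We claim that every site satisfies

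$$\sum_{z\in\Lambda(y)}m(z)|z-y|\le\tfrac14\,\delta\,m(y)s(y).\tag{4}$$

The predecessor $y'$ of a station $y$ has $|y'-y|\le s(y)$ and $s(y')\le2s(y)$. So the $k$-th ancestor is within $2^ks(y)$ of $y$, and its mass is at most $K^{-k}m(y)$. The possible extra member of $\Lambda(y)$ is within $s(y)$ and has mass $m(y)/K$. The sum in (4) is thus at most $5m(y)s(y)/K$.

For the guard $y$ of a track of order $h$, the stations contribute at most $\delta m(y)s(y)/8$, by the choice of $G$. For $k\ge1$, the set $\Lambda(y)$ contains at most $2^k$ guards of order $h-k$, all within $8s(y)/\tau$ of $y$. Together they contribute at most $32m(y)s(y)/(\tau K)\le\delta m(y)s(y)/8$. This proves (4).

Now raise the mass of the root's guard to $2^{H+2}W$ times the total mass. This preserves (4), since that guard lies in no $\Lambda(y)$. Let $M$ be the new total mass, and put

$$\mu=\frac1{2M},\quad B=\lceil\mu^{-2}\rceil,\quad F=(W^*+1)B,\quad \sigma=\frac1{4^{H+1}F},\quad n_0=\frac{4^{H+1}}\sigma.$$

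The number of sites, $M$, and $n_0$ are all $2^{O(H)}$. Under $\mathcal D_H$ the source has probability $\sigma$, and the other points share the rest in proportion to their masses. Each of these has probability at least $\mu$. Since $\sigma\le\mu$, (4) also holds with probabilities in place of masses.

Consider four events concerning the first $n_0$ draws.

1. *The first $W$ draws are all the root's guard.* This fails with probability at most $2^{-H-2}+W\sigma\le2^{-H-2}+4^{-H-1}$.
2. *Every $B$ consecutive draws include every point other than the source.* For one point and one interval, this fails with probability at most $\exp(-1/\mu)\le\exp(-2^H)$.
3. *The source is drawn at least $2^H$ times, and the first $2^H$ waiting times all exceed $F$.* By Markov's inequality and a union bound, this fails with probability at most $2^H/(\sigma n_0)+2^HF\sigma=2^{-H-1}$.
4. *The sequence is balanced.* Fix $y$. For a draw $z$, let $\xi$ be $|z-y|/(2R)$ if $z\in\Lambda(y)$, be $-\delta s(y)/(2R)$ if $z=y$, and be 0 otherwise. Then $|\xi|\le1$, and (4) gives $\mathbb Ee^{\xi}\le1+2\,\mathbb E\xi^+-\frac12\mathbb E\xi^-\le1$. By Markov's inequality, (1) fails on a given interval with probability at most $\exp(-\delta s(y)W/(2R))\le\exp(-2^H)$.

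There are only $2^{O(H)}$ points and intervals. For large $H$, all four events therefore hold with probability at least $1-2^{-H}$.

Suppose they hold. The first $W$ draws park a prototype at the root's guard, and $q$ is stored before the source first appears. Lemma 5 then applies. The moving prototype always holds a site, so it absorbs at least one of any $B$ consecutive draws. It therefore parks within $F$ draws, before the source reappears. By induction, each of the first $2^H$ draws of the source adds a prototype. ∎

The theorem rules out several natural remedies.

- Convexity and a margin do not bound the storage of DS. No prototype in the construction ever leaves its own concept.
- Shuffling does not help. Conditioning on the multiset of draws gives a fixed training set on which all but a fraction $n^{-c}$ of the orderings are bad.
- A fixed distance threshold for averaging, as in Sebestyen (1962), does not help. Shrink the example below the threshold and the run is unchanged.

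The distribution in Theorem 1 depends on $n$. If we give up the margin, one distribution serves for all large $n$.

**Theorem 2.** *There is a constant $c'>0$ such that, for every $\gamma>0$, some distribution with bounded support in the plane, labelled by a half-plane, has the following property. With probability at least $1-\gamma$, for all sufficiently large $n$, DS stores at least $n^{c'}$ prototypes after $n$ independent draws, while the growth algorithm stores $O(\log\log n)$.*

**Proof:** For $j\ge j_0$, let *copy* $j$ be $1000^{-j}(P\cup\{q\})$, carrying the scaled distribution $\mathcal D_{H_j}$ with $H_j=2^j$. Labels are still given by the sign of the first coordinate. Give copy $j>j_0$ probability $2^{-(A+3)H_j}$, and give the remainder to copy $j_0$. Put $n_j=2^{(2A+4)H_j}$.

For each $j$ we require three things:

1. The draws from copy $j$, taken alone, satisfy the event in (∗).
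2. At least $2^{AH_j}$ of them occur by time $n_j$.
3. No later copy is drawn by time $n_j$.

These fail with probability $O(2^{-H_j})$, by (∗), Chebyshev's inequality, and a union bound respectively. For large $j_0$ they hold for all $j$ with probability at least $1-\gamma$.

In the units of copy $j$, its diameter is below $1.52$ and its distance from every other copy exceeds $1.9$. Once it contains a prototype, its draws therefore interact only with its own prototypes. These stay in the copy because $P$ is convex.

In the same units, $|q|<2.003$, all points of $P$ have modulus above $2.029$, and later copies lie within $0.003$ of the origin. Copy $j$ has stored its negative point by time $n_j$, since it has more than one prototype. The first draw from copy $j+1$ is positive and has that negative point as its nearest neighbor, so it is stored. By induction, DS runs on each copy exactly as it would on that copy alone.

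For $n_j\le n\le n_{j+1}$, DS thus stores at least $2^{H_j}\ge n^{1/(4A+8)}$ prototypes. At most $j+1=O(\log\log n)$ copies have been drawn. By the argument for Theorem 1(a), growth stores at most three instances from each. ∎

## 4 Performance of Instance-Averaging in High Dimensions

The planar examples use very uneven probabilities. In high dimensions, a uniform distribution on a finite set suffices to make averaging fail badly.

Say that two classes have *separation* $\beta$ if each has diameter at most 1 and points of different classes are at least $\beta$ apart. If $\beta>1$, growth stores at most one instance per class. DS needs a larger separation, because an average of one class can be closer to a point of the other class than that point's own classmates are. This geometric effect is known. It biases classifiers trained on unequal samples (Hall, Marron, & Neeman, 2005) and makes central points into hubs (Radovanović, Nanopoulos, & Ivanović, 2010). We show that DS produces the imbalance itself and then sustains it.

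**Theorem 3.** *(a) If two classes have separation $\beta\ge\sqrt{3/2}$, DS stores at most two prototypes on every sequence.*

*(b) Let $1<\beta<\sqrt{3/2}$. There are $a,\rho>0$ such that, for all large $d$, some two finite classes of equal size in parallel hyperplanes of $\mathbb R^{d+1}$ have separation $\beta$ and the following property. On $n=\lfloor e^{ad}\rfloor$ independent uniform draws from their union, with probability at least $\rho$, DS stores at least $(\frac12-o(1))n$ prototypes and ends with error at least $\frac12-o(1)$. If $\beta<\sqrt{5/4}$, the probability tends to 1 as $d\to\infty$.*

**Proof:** (a) An instance $x$ is within distance 1 of any average of its own class. If $\bar z$ is the mean of $z_1,\dots,z_w$ from the other class, then

$$|x-\bar z|^2=\frac1w\sum_k|x-z_k|^2-\frac1{2w^2}\sum_{k,l}|z_k-z_l|^2>\beta^2-\frac12\ge1.$$

So only the first instance of each class is stored.

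(b) Choose $\Delta>0$ and an integer $w\ge2$ with $2\beta^2-2<\Delta^2<1-1/w$. If $\beta^2<5/4$, take $w=2$. Choose $\nu>0$ so small that

$$\Delta^2+1/w+5\nu<1\qquad\text{and}\qquad\Delta^2+2-2\nu\ge\beta^2(2+2\nu).$$

Let $M=\lfloor\exp(\nu^2d/5)\rfloor$. For large $d$ there are $2M$ unit vectors in $\mathbb R^d$ with pairwise inner products in $[-\nu,\nu]$. Indeed, by Hoeffding's inequality, two random normalized sign vectors violate this with probability at most $2\exp(-\nu^2d/2)$. Append the coordinate $\Delta/2$ to half of the vectors and $-\Delta/2$ to the rest. Divided by $\sqrt{2+2\nu}$, these two classes have separation $\beta$. We compute before this rescaling.

Take $a=\nu^2/15$. Then $n^2/M\to0$, so with probability $1-o(1)$ no point is drawn twice. The squared distance from an undrawn point to the mean of at least $w$ distinct drawn points of one class is at most

$$\Delta^2+1+2\nu+(1/w+\nu)<2-2\nu.$$

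Its squared distance to any single drawn point is at least $2-2\nu$.

Suppose one prototype has weight at least $w$ and all others have weight 1. Then the heavy prototype is the nearest neighbor of every undrawn point. It absorbs each new instance of its own class. Each new instance of the other class is stored with weight 1, so the situation persists. With probability $1-o(1)$, each class supplies at least $(\frac12-o(1))n$ draws. The claims on storage and error follow.

This situation arises if the first $w$ draws share a class, which has probability $2^{1-w}$. If $w=2$, it also arises when the first two draws have different classes. Both are then stored, and the third draw is absorbed because $\beta>1$. ∎

## 5 Conclusions

The similar storage that Kibler and Aha observed for saving and averaging cannot be turned into a general theorem. Even for separated convex concepts in the plane and independent samples, no function of the storage of growth bounds the storage of DS. A margin bound independent of the sample size, which holds for saving, is false for averaging. Over all dimensions, the separation that guarantees two prototypes rises from just above 1 for growth to exactly $\sqrt{3/2}$ for DS.

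These results have limits. The planar exponents are tiny, and we have not tried to optimize them. We have not determined whether one fixed distribution with a margin can force unbounded storage. The theorems concern storage and finite-sample mistakes, and they do not say that the error of DS fails to vanish eventually. They also use Bradshaw's running means, so they do not cover the more conservative averaging in Kibler and Aha's adaptive-threshold variant.
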